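# Kernel Weights and Incidental Parameters in Nonparametric Panel Quantile Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local linear quantile regression with fixed effects has a large incidental-parameter bias at boundary points. We ask where this bias comes from, and find that it is created by weighting the observations of one individual unequally. For every $T\ge2$ and every bandwidth $h$, the estimator is free of spurious effects in all designs if and only if the kernel is uniform or the quantile is the median. We derive its bias and distribution when $Th^d\to\infty$, with no smoothing of the check function and no restriction on $N$. Interior points also have a bias, of order $1/(Th^d)$, part of which reflects the slope of the design density. We then propose a layered estimator, which gives each level set of the kernel its own intercept. It has no spurious effects, and it reduces the boundary bias from order $1/(Th^{d+1})$ to $1/(Th^d)$. With one regressor, its incidental-parameter bias at a boundary point is negligible at the usual bandwidth for $N\ll T^{3/2}$, against $N\ll T^{2/3}$ for the existing estimator.

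**Keywords:** Panel data, quantile regressions, kernel choice, incidental parameters, rank scores.

**JEL codes:** C14, C21, C23.

## 1 Introduction

This paper asks what the kernel does to a nonparametric quantile regression with fixed effects. The setting is the model
$$Y_{it}=Q(X_{it},\alpha_i,\epsilon_{it}),\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{1}$$
with regressors $X_{it}\in\mathbb R^d$, individual effects $\alpha_i$ and uniform ranks $\epsilon_{it}$. The derivative of $Q(x,\alpha,\tau)$ in $x$ is the quantile partial effect (QPE).

Chen (2019) estimates the QPE by a local linear quantile regression (LLQR) with one intercept per individual, and proves asymptotic normality for $N\ll T^{2/(d+4)}$. For a smoothed version with $N\asymp Th^d$, he finds an incidental-parameter bias of order $1/(Th^{d+1})$ at boundary points and no asymptotic bias at interior points. These conditions suggest that localization makes the incidental parameter problem much worse than in linear models.

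In a cross section, the choice among nonnegative symmetric kernels affects only constants. We show that with fixed effects it determines the order of the bias, and whether the estimator reports effects that do not exist.

1. For any fixed $T$ and $h$, LLQR recovers a constant partial effect in every design if and only if the kernel is uniform or $\tau=1/2$. For $d=1$, the same condition is equivalent to the absence of sign reversals. A new *layered* estimator has both properties for every kernel (Theorem 1).
2. When $Th^d\to\infty$, we obtain the bias and distribution of the unsmoothed LLQR estimator for arbitrary $N$, including the bias at interior points (Theorem 2).
3. The layered estimator has an incidental-parameter bias of order $1/(Th^d)$ even at the boundary (Theorem 3). This is negligible for $N\ll Th^{d-2}$. For $d=1$, that condition is *weaker* than the condition $N\ll T$ of linear models.
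4. When $Th^d\to0$, all variation across quantiles in the limit of LLQR is an artifact of the kernel, and at the boundary the estimator typically diverges (Theorem 4).

**Other Related Literature**

The linear fixed-effects estimator of Koenker (2004) was studied by Kato, Galvao and Montes-Rojas (2012), by Galvao, Gu and Volgushev (2020) and, after smoothing, by Galvao and Kato (2016). Apart from Chen (2019), the closest papers are Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026). They derive the $1/T$ bias of the unsmoothed linear estimator, and show that its score is exactly centered when the errors are independent of the regressors.

We take from those two papers the plan of combining rank scores, a leave-one-out cut-off and convexity. Their exact calculations use the beta law of the cut-off, which requires equal weights. Here its law depends on the weight of the omitted observation, and this dependence produces the kernel bias. We evaluate it by a local limit argument. We also need the mean score with an error smaller by a factor $h$ than the usual first-order bias expansion gives.

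Regression rank scores go back to Gutenbrunner and Jurečková (1992). Graham, Hahn and Powell (2009) observed that with two equally weighted periods the estimator reduces to least absolute deviations on differences, which explains why the first term in Theorem 4 is free of $\tau$.

**Structure of the Paper**

Sections 2 and 3 describe the model and the estimators. Section 4 states the results, Section 5 compares the bias formulas with published simulations, and Section 6 concludes. The appendix contains the proofs.

## 2 The Model and Some Examples

In (1), $Q$ is strictly increasing in its last argument. Given $\alpha_i$ and $X_{i1},\dots,X_{iT}$, the ranks $\epsilon_{it}$ are independent and uniform on $(0,1)$. Theorem 1 needs nothing more. The asymptotic results also impose Chen's additivity at a fixed level $\tau\in(0,1)$:
$$Y_{it}=q_\tau(X_{it})+\lambda_\tau(\alpha_i)+u_{it},\qquad P(u_{it}\le0\mid X_{it},\alpha_i)=\tau .\tag{2}$$
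The target is $\beta_\tau=\nabla q_\tau(x)$ at a point $x$. With $\Phi$ the standard normal distribution function, two examples are
$$\begin{aligned}\text{Example 1: }&\ Y_{it}=\alpha_i+\Phi^{-1}(\epsilon_{it}),\\ \text{Example 2: }&\ Y_{it}=X_{it}+\alpha_i+\sqrt{1+X_{it}^2}\;\Phi^{-1}(\epsilon_{it}).\end{aligned}$$
In Example 1 the regressors have no effect on any quantile. Example 2 is the simulation design of Chen (2019).

## 3 The Estimators

Let the kernel $K$ be a bounded, even probability density with bounded support. Put $V_{it}=(X_{it}-x)/h$, $\rho_\tau(y)=(\tau-\mathbf 1\{y\le0\})y$ and
$$L_i(b;K)=\min_\eta\sum_{t=1}^TK(V_{it})\,\rho_\tau\big(Y_{it}-\eta-(X_{it}-x)'b\big).$$
The LLQR estimator $\hat\beta_\tau$ minimizes $\sum_iL_i(b;K)$.

Every kernel is a mixture of uniform windows, since $K=\int_0^\infty\mathbf 1\{K>s\}\,ds$. LLQR makes these windows share one intercept. The *layered* estimator does not:
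$$\tilde\beta_\tau\in\arg\min_b\sum_{i=1}^N\int_0^\infty L_i\big(b;\mathbf 1\{K>s\}\big)\,ds .$$
The two estimators coincide for a uniform kernel. Our results hold for any measurable choice of minimizers.

To compute $\tilde\beta_\tau$, sort the positive weights of an individual as $K_{(1)}\ge\dots\ge K_{(n)}$ and set $K_{(n+1)}=0$. Treat the first $j$ observations as a separate individual with weight $K_{(j)}-K_{(j+1)}$. Then $\tilde\beta_\tau$ is the slope of one weighted fixed-effects quantile regression.

## 4 Exact and Asymptotic Results

### 4.1 What the Estimators Estimate

Fix $N$, $T\ge2$, $h$ and $x$. An *estimand* is a minimizer of the expected criterion. We subtract the value of the criterion at $b=0$, so no moments are needed. If individuals are i.i.d. and the estimand is unique, it is the probability limit as $N\to\infty$. Consider two requirements, each imposed for all distributions of the regressors and individual effects.

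- **(P1)** If $Q(z,\alpha,u)=z'\beta+\lambda(\alpha,u)$, then $\beta$ is an estimand.
- **(P2)** For $d=1$: if all difference quotients of $z\mapsto Q(z,\alpha,u)$ within the window lie in $[b_0,b_1]$, for all $\alpha$ and $u$, then $[b_0,b_1]$ contains an estimand.

**Theorem 1.** *(i) The layered estimator satisfies (P1) and (P2) for every $K$ and $\tau$.*

*(ii) The LLQR estimator satisfies (P1) if and only if $\tau=1/2$ or $K$ takes only one positive value. The same is true of (P2).*

**Remark 1.1:** Under (P2), effects that are positive everywhere cannot produce a unique estimand that is negative. The failure in (ii) already occurs in Example 1 with i.i.d. regressors. Rescaling the outcome makes the spurious effect arbitrarily large.

**Remark 1.2:** A weighted quantile hands out the amount $\tau\sum_tK(V_{it})$ in increasing order of the residuals, each observation receiving at most its weight. When the order is random, the expected shares are those of O'Neill's (1982) random arrival rule for dividing an estate. The spurious effect arises because this rule is not proportional.

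### 4.2 Asymptotic Distribution of the LLQR Estimator

From now on we condition on the individual effects, let $h\to0$, and write $m=Th^d$. The assumptions are as follows.

- **(A1)** The regressors lie in a compact convex set $\mathcal X$ containing $x$, and $x$ may depend on $h$. The set $\mathcal B=\{v:K(v)>0,\ x+hv\in\mathcal X\}$ has positive volume and does not depend on $h$.
- **(A2)** Model (2) holds. The pairs $(Y_{it},X_{it})$ are independent across $i$ and $t$, and identically distributed across $t$.
- **(A3)** $X_{it}$ has a density $p_i$. Given $X_{it}=z$, the error $u_{it}$ has distribution function $F_i(y|z)$ and density $f_i(y|z)$. Both $p_i(x)$ and $f_i(0|x)$ are bounded away from zero, uniformly in $i$.
- **(A4)** The functions $p_i$, $q_\tau$ and $(y,z)\mapsto F_i(y|z)$ have continuous partial derivatives up to orders two, three and four, respectively. The functions and these derivatives are bounded uniformly in $i$, $y\in\mathbb R$ and $z\in\mathcal X$.

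We call $x$ an *interior point* if $\mathcal B=\{K>0\}$, and then set $\nu=2$. Otherwise $x$ is a *boundary point* and $\nu=1$. Integrals in $v$ run over $\mathcal B$. Define
$$c_0=\int K,\quad d_0=\int K^2,\quad \bar v=c_0^{-1}\int vK,\quad J(v)=K(v)(v-\bar v),\quad \mathcal C=\int J(v)v'\,dv,$$
$$w_i(z)=p_i(z)f_i(0|z),\qquad \gamma_i=-\frac{\nabla_z\partial_y\log f_i(0|x)}{f_i(0|x)} .$$
A bar over a quantity indexed by $i$ denotes its average over individuals, evaluated at $x$. Let $\ddot q$ be the Hessian of $q_\tau$ at $x$, and $\partial_v^3q$ its third derivative in direction $v$.

There are three bias constants. The *smoothing* constant is
$$B^{\rm s}=\begin{cases}\int J(v)\big\{\tfrac16\bar w\,\partial_v^3q+\tfrac12(v'\nabla\bar w)\,[v'\ddot qv-\operatorname{tr}(\ddot q\,\mathcal C)/c_0]\big\}dv&\text{(interior)},\\[2pt] \tfrac12\bar w\int J(v)\,v'\ddot qv\,dv&\text{(boundary)}.\end{cases}$$
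The *rank* constant is $B^{\rm r}=\tfrac12\tau(1-\tau)\,d_0c_0^{-2}\,\mathcal C\bar\gamma$. The *kernel* constant is
$$B^{\rm k}=\frac{1/2-\tau}{c_0}\times\begin{cases}\int J(v)v'\,[K(v)-d_0/c_0]\,dv\ \ \overline{\nabla\log w}&\text{(interior)},\\[2pt] \int J(v)K(v)\,dv&\text{(boundary)}.\end{cases}$$

Finally, put $\sigma_N=(NTh^{d+2})^{-1/2}$ and
$$\mathbb G(J)=(Nm)^{-1/2}\sum_{i,t}J(V_{it})\,(\tau-\mathbf 1\{u_{it}\le0\}).$$

**Theorem 2.** *Let (A1)–(A4) hold and $m\to\infty$, with $N$ arbitrary.*

*(i) At an interior point,*
$$\bar w\,\mathcal C(\hat\beta_\tau-\beta_\tau)=h^2B^{\rm s}+\frac{B^{\rm r}+B^{\rm k}}{Th^d}+\sigma_N\mathbb G(J)+o_P\Big(h^2+\frac1{Th^d}+\sigma_N\Big).$$

*(ii) At a boundary point,*
$$\bar w\,\mathcal C(\hat\beta_\tau-\beta_\tau)=hB^{\rm s}+\frac{B^{\rm k}}{Th^{d+1}}+\sigma_N\mathbb G(J)+o_P\Big(h+\frac1{Th^{d+1}}+\sigma_N\Big).$$

*In both cases, $\big[\tau(1-\tau)\,\bar p\int JJ'\big]^{-1/2}\mathbb G(J)\overset d\to\mathcal N(0,I)$.*

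**Remark 2.1:** At the boundary, $(\bar w\mathcal C)^{-1}B^{\rm k}$ is the constant that Chen (2019) found for the smoothed estimator when $N\asymp m$. Neither the smoothing nor that restriction is needed, although (A4) asks for more derivatives than his theorem on the unsmoothed estimator.

**Remark 2.2:** The interior bias is invisible when $N\asymp m$, and matters once $N$ reaches $m/h^2$. To interpret it, let $\beta_i(u)=\nabla_xQ(x,\alpha_i,u)$, and let $\mathsf f_i(u)$ be the density of $Y_{it}$ at its $u$-quantile given $X_{it}=x$. Implicit differentiation gives
$$\mathsf f_i(u)[\beta_i(u)-\beta_\tau]=-\nabla_zF_i(y|x)\quad\text{at }y=F_i^{-1}(u|x),\tag{3}$$
and $\gamma_i$ is the second derivative of this function at $u=\tau$. Thus $B^{\rm r}$ reflects the mixing of true effects at neighboring quantiles.

In contrast, $B^{\rm k}$ is present in Example 1, where it is proportional to $\overline{\nabla\log p}$. The matrix in its definition equals
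$$\tfrac12\iint(vv'-\tilde v\tilde v')\,[K(v)-K(\tilde v)]\,K(v)K(\tilde v)\,dv\,d\tilde v.$$
This is negative definite if $K$ is a nonincreasing function of $|v|$ that is not almost everywhere uniform.

### 4.3 Asymptotic Distribution of the Layered Estimator

Let $\mathcal B_s=\{v\in\mathcal B:K(v)>s\}$. Compute $J$, $\mathcal C$, $B^{\rm s}$ and $B^{\rm r}$ with $\mathbf 1_{\mathcal B_s}$ in place of $K$, and integrate over those $s\ge0$ for which $\mathcal B_s$ has positive volume. Denote the results by $\tilde J$, $\tilde{\mathcal C}$, $\tilde B^{\rm s}$ and $\tilde B^{\rm r}$.

**Theorem 3.** *Let (A1)–(A4) hold and $m\to\infty$, with $N$ arbitrary. At interior and boundary points alike,*
$$\bar w\,\tilde{\mathcal C}(\tilde\beta_\tau-\beta_\tau)=h^\nu\tilde B^{\rm s}+\frac{\tilde B^{\rm r}}{Th^d}+\sigma_N\mathbb G(\tilde J)+o_P\Big(h^\nu+\frac1{Th^d}+\sigma_N\Big),$$
*and the normal limit in Theorem 2 holds with $\tilde J$ in place of $J$.*

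**Remark 3.1:** At interior points $\tilde J=J$, so layering leaves the variance unchanged. At an endpoint with $d=1$, the optimal kernel is triangular (Cheng, Fan and Marron, 1997). For this kernel and $\mathcal B=[0,1)$,
$$\tilde J(v)=\int_v^1(v-r/2)\,dr=\tfrac34(1-v)(v-\tfrac13)=\tfrac34J(v).$$
The two estimators then have the same variance and the same smoothing bias. The kernel bias is removed at no first-order cost.

**Remark 3.2:** The table shows when the incidental-parameter term is $o(\sigma_N)$, given $m\to\infty$. Each condition is also necessary if the corresponding constant is bounded away from zero. The last column uses the usual bandwidth $h\asymp(NT)^{-1/(d+2+2\nu)}$.

| Estimator and point | General $h$ | Usual $h$ |
|---|---|---|
| LLQR, boundary | $N\ll Th^d$ | $N\ll T^{2/(d+2)}$ |
| Layered, boundary | $N\ll Th^{d-2}$ | $N\ll T^{3/(d+1)}$ |
| Either, interior | $N\ll Th^{d-2}$ | $N\ll T^{4/(d+2)}$ |

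Applying the theorems to half panels shows that the jackknife of Dhaene and Jochmans (2015) cancels the incidental-parameter terms and preserves the others. It therefore turns each "$\ll$" into "$\lesssim$".

### 4.4 Short Panels

The last result covers $m\to0$, which includes fixed $T$. Define
$$\theta(k,l)=\min\{\tau k,(1-\tau)l\},\qquad \theta_\pm(v)=\int\big[\theta(K(v),K(\tilde v))\pm\theta(K(\tilde v),K(v))\big]d\tilde v,$$
$$\Theta_\pm=\int vv'\theta_\pm(v)\,dv,\qquad \beta^\circ=\frac{\sum_ip_i(x)^2\int_0^1\mathsf f_i(u)\beta_i(u)\,du}{\sum_ip_i(x)^2\int_0^1\mathsf f_i(u)\,du}.$$

**Theorem 4.** *Let (A1)–(A4) hold, and let the distributions $F_i(\cdot|x)$ be uniformly tight. Suppose that $T\ge2$, $m\to0$ and $Nm^2h^2\to\infty$.*

*(i) At interior and boundary points, $\tilde\beta_\tau=\beta^\circ+o_P(1)$.*

*(ii) At an interior point,*
$$\hat\beta_\tau=\beta^\circ+\tfrac12\Theta_+^{-1}\Theta_-\,\frac{\sum_ip_i(x)\nabla p_i(x)}{\sum_ip_i(x)^2\int_0^1\mathsf f_i(u)\,du}+o_P(1).$$

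*(iii) At a boundary point with $\int v\,\theta_-(v)\,dv\ne0$, there is $c>0$ such that $P(|\hat\beta_\tau-\beta_\tau|\ge c/h)\to1$.*

**Remark 4.1:** The average $\beta^\circ$ does not depend on $\tau$. In short panels the layered estimator therefore returns a flat quantile profile, which is correct when the true profile is flat. Any variation across $\tau$ in the limit of LLQR comes from $\Theta_+^{-1}\Theta_-$, a function of $K$ and $\tau$ alone.

**Remark 4.2:** The difference $\theta(k,l)-\theta(l,k)$ has the sign of $(1/2-\tau)(k-l)$. For the kernels in Remark 2.2, symmetrization then shows that $\int|v|^j\theta_-(v)\,dv$ has the sign of $\tau-1/2$ for $j=1,2$. So if $\tau\ne1/2$, the matrix $\Theta_-$ in (ii) is nonsingular, and (iii) applies whenever $\mathcal B$ is a half ball.

## 5 A Numerical Illustration

We evaluate the incidental-parameter terms of Theorems 2 and 3 in Example 2, with $T=100$, $h=0.8$, $\tau=0.25$ and a standard normal regressor truncated to $[-2,2]$. The last row is the mean jackknife adjustment of LLQR in Table 1 of Chen (2019), which measures the same term. That paper does not specify the localizing kernel, and we use the Epanechnikov kernel. No new simulations were run.

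| $x$ | 0.4 | 0.8 | 1.2 | 2 (boundary) |
|---|---|---|---|---|
| Layered, Theorem 3 | 0.005 | 0.010 | 0.018 | 0.15 |
| LLQR, Theorem 2 | 0.008 | 0.019 | 0.040 | 0.61 |
| LLQR, published simulation | 0.011 | 0.025 | 0.051 | 0.91 |

Only rough agreement can be expected with so wide a window. Still, Theorem 2 accounts for the sign and the growth of the interior entries.

## 6 Conclusion

The dominant boundary bias of LLQR is caused by unequal weights within individuals. A uniform kernel removes it, and layering removes it for any kernel. What remains is an averaging of true effects across quantiles. We have not derived the limit when $Th^d$ tends to a positive constant, and our asymptotic results assume independence over time.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Theorem 1

Write $\langle y\rangle=\min\{1,\max\{0,y\}\}$. For weights $k_t\ge0$ and distinct numbers $e_t$, define
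$$Z_t=\sum_{j\ne t}k_j(\mathbf 1\{e_j<e_t\}-\tau),\qquad a_t=\tau-\langle\tau-Z_t/k_t\rangle,$$
with $a_t=0$ if $k_t=0$. Let $\hat\eta=\inf\{y:\sum_tk_t(\mathbf 1\{e_t\le y\}-\tau)\ge0\}$.

**Lemma 1.** *We have $\sum_tk_ta_t=0$, and $k_ta_t=k_t(\tau-\mathbf 1\{e_t\le\hat\eta\})$ unless $e_t=\hat\eta$. For every $\tilde e\in\mathbb R^T$,*
$$\min_\eta\sum_tk_t\rho_\tau(\tilde e_t-\eta)\ge\sum_tk_ta_t\tilde e_t,$$
*with equality at $\tilde e=e$.*

*Proof.* By definition,
$$k_t(\tau-a_t)=\min\Big\{k_t,\Big(\tau\sum_jk_j-\sum_{j:e_j<e_t}k_j\Big)_+\Big\}.$$
This is the share of $t$ when $\tau\sum_jk_j$ is handed out in increasing order of $e$, which gives the first two claims. The inequality follows from $\rho_\tau(y)\ge ay$ for $a\in[\tau-1,\tau]$. Equality holds term by term at $\tilde e=e$ and $\eta=\hat\eta$. ∎

Take $k_t=K(V_{it})$ and $e_t=Y_{it}-(X_{it}-x)'b$, and put $S_i=\sum_tk_ta_tV_{it}$. For fixed $b$ there are almost surely no ties, and the ordering is locally constant. Hence $L_i(\cdot;K)$ has gradient $-hS_i$ at $b$. The score of the layered criterion is the integral of the scores of its layers.

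If at most one weight is positive, $S_i=0$. If exactly two are positive, with values $k$ and $l$, the observation with weight $k$ has
$$ka=\theta(k,l)\ \text{ if its residual is the larger},\qquad ka=-\theta(l,k)\ \text{ otherwise}.\tag{A.1}$$

**Proof of Theorem 1.** The expected criterion is convex, and by bounded convergence its gradient is $-h\sum_iES_i$. In Steps 1 and 2 we assume that $\tau=1/2$ or that all positive weights are equal, and we condition on the regressors and $\alpha_i$.

**Step 1 (P1).** Suppose the $e_t$ are i.i.d., so that their order is uniformly random. With equal weights, symmetry and $\sum_tk_ta_t=0$ give $Ea_t=0$. With $\tau=1/2$, reversing the order changes the signs of $Z_t$ and $a_t$, so again $Ea_t=0$. Thus $ES_i=0$ at $b=\beta$.

**Step 2 (P2).** Label the observations in the window so that $X_1\le\dots\le X_n$. Summation by parts gives
$$S_i=\sum_{j<n}(V_{j+1}-V_j)\sum_{t>j}k_ta_t .$$
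At $b=b_0$ the residuals are, up to a common constant, $e_t=Q(X_t,\alpha_i,\epsilon_t)-b_0X_t$. Fix $j$ and consider the i.i.d. variables $e_t^0=Q(X_j,\alpha_i,\epsilon_t)-b_0X_j$. By assumption, $e_t\ge e_t^0$ for $t>j$ and $e_t\le e_t^0$ for $t\le j$.

First raise $e_t^0$ to $e_t$ for $t>j$. This weakly lowers $Z_t$ and $a_t$ for $t\le j$. Since the total is zero, it weakly raises $\sum_{t>j}k_ta_t$. Next lower $e_t^0$ to $e_t$ for $t\le j$, which weakly raises every $a_t$ with $t>j$. All three configurations are almost surely free of ties.

By Step 1, $E\sum_{t>j}k_ta_t\ge0$. Hence $ES_i\ge0$ at $b_0$, and likewise $ES_i\le0$ at $b_1$. So $[b_0,b_1]$ contains a minimizer. This proves sufficiency in (ii). Integrating the conclusions about $ES_i$ over layers proves (i).

**Step 3 (Necessity).** Let $\tau\ne1/2$ and $K(v_1)=k>K(v_2)=l>0$. In Example 1, let the $V_{it}$ be i.i.d., equal to $v_1$ and $v_2$ with probability $\pi$ each, and otherwise outside the window. By (A.1), at $b=0$,
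$$ES_i=\tfrac12T(T-1)\pi^2\,[\theta(k,l)-\theta(l,k)]\,(v_1-v_2)+O(\pi^3).$$
This is nonzero for small $\pi$. So (P1) fails, and so does (P2) with $b_0=b_1=0$. ∎

### A.2 Proofs of Theorems 2 and 3

We fix an individual and drop the index $i$. In the lemmas, $K$ is either the kernel or the indicator of a layer of positive volume. All remainders are uniform in $i$ and $v$. Without arguments, $p$, $w$ and $f$ are evaluated at $x$ and $(0|x)$.

Write $S(\phi)$ for the score at $b=\beta_\tau+\phi/h$, and set
$$p_h(v)=p(x+hv),\qquad R(v)=q_\tau(x+hv)-q_\tau(x)-h\beta_\tau'v,$$
$$\delta_1=h+|\phi|,\qquad\delta_2=h^2+|\phi|.$$
Up to a common constant, the residuals are $e_t=u_t+R(V_t)-\phi'V_t$. Their conditional and kernel-weighted distribution functions are
$$H(y,v)=F\big(y+\phi'v-R(v)\,\big|\,x+hv\big),\qquad G(y)=\frac{\int H(y,v)Kp_h\,dv}{\int Kp_h\,dv}.$$
Let $\xi$ be uniform on $(0,1)$ and independent of the data. The cut-off faced by an observation of weight $k$ is
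$$\eta_k=\inf\{y:Z(y)\ge(\tau-\xi)k\}\in[-\infty,\infty],\qquad Z(y)=\sum_{t\ge2}K(V_t)(\mathbf 1\{e_t\le y\}-\tau).$$

**Lemma 2.** *For every $\phi$ and every constant vector $v_0$,*
$$\int Kp_h\,[\tau-EH(\eta_{K(v)},v)]\,dv=0,\tag{A.2}$$
$$ES(\phi)=m\int(v-v_0)Kp_h\,[\tau-EH(\eta_{K(v)},v)]\,dv.\tag{A.3}$$

*Proof.* We have $\eta_k>y$ if and only if $Z(y)<(\tau-\xi)k$. Given the data, this event has probability $\langle\tau-Z(y)/k\rangle$. Hence $E[a_1|V_1=v]=\tau-EH(\eta_{K(v)},v)$. Now use $\sum_tk_ta_t=0$ and symmetry in $t$. ∎

In the rest of this subsection, $m\to\infty$ and $\phi\to0$ is nonrandom.

**Lemma 3.** *For all $y\in[-\infty,\infty]$, with $u=G(y)$,*
$$H(y,v)=u+\Delta_0(v)+\Delta_1(v)(u-\tau)+\tfrac12\Delta_2(v)(u-\tau)^2+O(\delta_1|u-\tau|^3).$$
*Here $\int\Delta_jKp_h=0$ for $j=0,1,2$, the point $y_*=G^{-1}(\tau)$ is $O(\delta_2)$, and*
$$\Delta_0=f(0|x+hv)\,[y_*+\phi'v-R(v)]+O(\delta_2^2),$$
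$$\Delta_1=h(v-\bar v)'\nabla_z\log f+O(\delta_2),\qquad \Delta_2=-h(v-\bar v)'\gamma+O(\delta_2).$$
*The constants are the same for all layers.*

*Proof.* By (A4), $\partial_y^j[H(y,v)-F(y|x)]=O(\delta_1)$ for $j\le3$. For $j\le2$, this difference equals $hv'\nabla_z\partial_y^jF(y|x)+O(\delta_2)$. The $Kp_h$-weighted mean of $v$ is $\bar v+O(h)$. Therefore $\partial_y^j(H-G)=O(\delta_1)$ for $j\le3$, and
$$\partial_y^j(H-G)=h(v-\bar v)'\nabla_z\partial_y^jF(y|x)+O(\delta_2),\qquad j\le2.\tag{A.4}$$

Since $F(0|z)=\tau$ for all $z$, we have $G(0)=\tau+O(\delta_2)$. The derivative of $G$ is bounded below on a fixed neighborhood of zero. Thus $y_*=O(\delta_2)$, and $G^{-1}$ has three bounded derivatives on a fixed neighborhood of $\tau$.

Let $\Delta_j(v)$ be the $j$th derivative of $H(G^{-1}(u),v)-u$ at $u=\tau$. Taylor's theorem gives the expansion on that neighborhood. Outside it, the expansion holds because $H-G$ and all $\Delta_j$ are $O(\delta_1)$. The integrals vanish by the definition of $G$.

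The formula for $\Delta_0$ follows by expanding $F(\cdot|x+hv)$ at zero. Finally, at $y_*$,
$$\Delta_1=\frac{(H-G)_y}{G_y},\qquad \Delta_2=\frac{(H-G)_{yy}}{G_y^2}-\frac{(H-G)_y\,G_{yy}}{G_y^3}.$$
Substitute (A.4), $G_y=f+O(\delta_1)$ and $G_{yy}=\partial_yf+O(\delta_1)$. ∎

The next lemma is the main step. Define
$$U_k=G(\eta_k),\quad \mu(k)=EU_k-\tau,\quad \kappa=d_0/c_0,\quad M=(T-1)EK(V_1)=mpc_0(1+o(1)).$$

**Lemma 4.** *(i) For $0\le k\le\sup K$ and $z>0$, $P(|U_k-\tau|>z)\le Ce^{-cMz^2}$, where $C$ and $c$ depend only on $\sup K$.*

*(ii) $M\,E(U_k-\tau)^2\to\kappa\tau(1-\tau)$, uniformly in such $k$.*

*(iii) If $K$ is an indicator, $\mu(1)=0$. In general,*
$$\int K(v)\,\Big|\mu(K(v))-\frac{(\tau-\frac12)(K(v)-\kappa)}{M}\Big|\,dv=o(1/m).$$

*Proof.* **Step 1 (Tails and second moment).** For $u\in(0,1)$, let $y_u=\max\{y:G(y)\le u\}$ and $W_u=Z(y_u)$. Then
$$U_k>u\iff W_u<(\tau-\xi)k.\tag{A.5}$$
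The variable $W_u$ is a sum of bounded independent terms, with mean $M(u-\tau)$ and variance $s_u^2\le M\sup K$. If $Mz\ge2\sup K$, Bernstein's inequality gives (i). Otherwise (i) is trivial, because only $z<1$ matters.

On $I=\{u:|u-\tau|\le m^{-1/4}\}$ we have $H(y_u,v)=\tau+o(1)$, and hence
$$s_u^2=M\kappa\tau(1-\tau)(1+o(1))\quad\text{uniformly on }I.\tag{A.6}$$
By (A.5) and the central limit theorem, $\sqrt M(U_k-\tau)\overset d\to\mathcal N(0,\kappa\tau(1-\tau))$ along any sequence of $i$ and $k$. Together with (i), this gives (ii).

**Step 2 (Fourier representation).** For $0<k,l\le\sup K$, (A.5) gives
$$\mu(k)-\mu(l)=\int_0^1E\chi(W_u)\,du,\qquad \chi(z)=\langle\tau-z/k\rangle-\langle\tau-z/l\rangle .$$
The function $\chi$ is continuous, bounded by one, and supported in $|z|\le\sup K$. By Bernstein's inequality, the values $u\notin I$ contribute $O(e^{-c\sqrt m})$.

The transform $\hat\chi(\omega)=\int e^{-\mathrm i\omega z}\chi(z)\,dz$ is bounded and Lipschitz, uniformly in $k$ and $l$. Since $\chi'$ is a difference of two uniform densities,
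$$\hat\chi(0)=(\tau-\tfrac12)(k-l),\qquad |\hat\chi(\omega)|\le\frac2{\omega^2}\Big(\frac{|\sin(\omega k/2)|}k+\frac{|\sin(\omega l/2)|}l\Big).\tag{A.7}$$
By inversion, $E\chi(W_u)=(2\pi)^{-1}\int\hat\chi(\omega)\,Ee^{\mathrm i\omega W_u}\,d\omega$.

**Step 3 (Low frequencies).** Consider a standardized sum of independent variables with third-moment Lyapunov ratio $L$. Its characteristic function differs from $e^{-t^2/2}$ by at most $16L|t|^3e^{-t^2/3}$ for $|t|\le1/(4L)$ (Petrov, 1975, Chapter V, Lemma 1). Here $L\le C/s_u$. So there is a fixed $\omega_0>0$ such that, for $u\in I$ and $|\omega|\le\omega_0$,
$$\big|Ee^{\mathrm i\omega W_u}-e^{\mathrm i\omega M(u-\tau)-s_u^2\omega^2/2}\big|\le Cm|\omega|^3e^{-cm\omega^2}.$$
Using also $\hat\chi(\omega)=\hat\chi(0)+O(|\omega|)$, these frequencies contribute
$$\frac{\hat\chi(0)}{\sqrt{2\pi}\,s_u}\exp\Big(-\frac{M^2(u-\tau)^2}{2s_u^2}\Big)+O(1/m)$$
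to $E\chi(W_u)$. By (A.6), the integral of this expression over $I$ is $\hat\chi(0)/M+o(1/m)$.

**Step 4 (High frequencies).** The weights may lie on a lattice, so the characteristic function need not be small. We use the fact that $\hat\chi$ is then small instead. Put $D(\omega)=\int\sin^2(\omega K(v)/2)\,dv$. Conditioning on $V_t$ and using
$$|1-H+He^{\mathrm iz}|\le1-2H(1-H)\sin^2(z/2),$$
we obtain $|Ee^{\mathrm i\omega W_u}|\le e^{-cmD(\omega)}$ for $u\in I$.

Set $k=K(v)$ and $l=K(\tilde v)$, and integrate against $K(v)K(\tilde v)\,dv\,d\tilde v$. By (A.7) and the Cauchy–Schwarz inequality, the absolute contribution of $|\omega|>\omega_0$ is at most
$$C\int_{|\omega|>\omega_0}\omega^{-2}\sqrt D\,e^{-cmD}\,d\omega\le\frac C{\sqrt m}\int_{|\omega|>\omega_0}\omega^{-2}e^{-cmD/2}\,d\omega.\tag{A.8}$$

Choose $k_0>0$ such that $\mathcal B_{k_0}$ has positive volume. By Jensen's inequality, $e^{-cmD(\omega)/2}$ is at most the average over $v\in\mathcal B_{k_0}$ of $\exp\{-c'm\sin^2(\omega K(v)/2)\}$. Each of these functions has integral $O(m^{-1/2})$ over every unit interval of $\omega$, uniformly in $v$ and in the interval. So (A.8) is $O(1/m)$, and its integral over $I$ is $o(1/m)$.

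**Step 5 (The common level).** Let $\bar\mu=c_0^{-1}\int K\mu(K)$. Averaging Steps 2–4 over $\tilde v$ gives
$$\int K\,\big|\mu(K)-\bar\mu-(\tau-\tfrac12)(K-\kappa)/M\big|=o(1/m).$$
In particular, $\int K|\mu(K)-\bar\mu|=O(1/m)$. By (A.2), Lemma 3 and part (i),
$$\int Kp_h(1+\Delta_1)\,\mu(K)=O(\delta_1/m).$$
Since $p_h(1+\Delta_1)=p+O(\delta_1)$, it follows that $\bar\mu=O(\delta_1/m)$. This proves the expansion in (iii). For an indicator, (A.2) reads $EG(\eta_1)=\tau$. ∎

In the next lemma, the bias constants use the values of individual $i$ in place of averages.

**Lemma 5.** *We have*
$$ES(\phi)=-mw\,\mathcal C\phi+mh^{\nu+1}B^{\rm s}+hB^{\rm r}+\mathcal D+o(m|\phi|+mh^{\nu+1}+h).$$
*Here $\mathcal D=hB^{\rm k}$ at interior points and $\mathcal D=B^{\rm k}+o(1)$ at boundary points. For layers, $\mathcal D=0$ in both cases, and $|ES(\phi)|\le C(m|\phi|+mh^{\nu+1}+h)$ with one constant $C$ for all layers.*

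*Proof.* By (A.3) with $v_0=\bar v$, Lemma 3 and Lemma 4(i),
$$\begin{aligned}ES(\phi)={}&-m\int Jp_h\Delta_0-m\int Jp_h(1+\Delta_1)\mu(K)\\&-\frac m2\int Jp_h\Delta_2\,E(U_{K(v)}-\tau)^2+O(\delta_1m^{-1/2}).\end{aligned}\tag{A.9}$$

The first term equals
$$-m\int J(v)\,w(x+hv)\,[y_*+\phi'v-R(v)]\,dv+O(m\delta_2^2).$$
At a boundary point, $\int J=0$ reduces it to $-mw\mathcal C\phi+mh^2B^{\rm s}+O(m\delta_1\delta_2)$. At an interior point, $\int\Delta_0Kp_h=0$ gives
$$y_*=h^2\operatorname{tr}(\ddot q\,\mathcal C)/(2c_0)+O(\delta_1\delta_2).$$
Expand $w$ to first order and $R$ to third order, and use that $J$ is odd. The first term becomes $-mw\mathcal C\phi+mh^3B^{\rm s}+o(m|\phi|+mh^3)$.

The second term is handled by Lemma 4(iii). It is zero for layers, and $B^{\rm k}+o(1)$ at a boundary point. At an interior point,
$$p_h(1+\Delta_1)=p\,(1+hv'\nabla\log w)+O(\delta_2),$$
and $\int J\mu(K)=0$ exactly, because $K$ is even. The second term is therefore $hB^{\rm k}+o(h)+O(|\phi|)$.

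The third term is $hB^{\rm r}+o(h)+O(|\phi|)$, by Lemma 3 and Lemma 4(ii).

For the uniform bound, the estimates of the first term hold uniformly over layers. By Lemma 4(i), the quadratic and cubic terms of Lemma 3 together contribute at most $Cmc_0\delta_1/M\le C\delta_1$. ∎

**Lemma 6.** *The vector $S(\phi)-\sum_tJ(V_t)(\tau-\mathbf 1\{u_t\le0\})$ has variance $o(m)$. For layers its variance is also at most $Cm$, with one constant $C$ for all layers.*

*Proof.* By Lemma 1, the vector equals $\Lambda(\hat\eta)+O(1)$, where
$$\Lambda(y)=\sum_tJ(V_t)(\mathbf 1\{u_t\le0\}-\mathbf 1\{e_t\le y\}).$$
The variance of $\Lambda(y_*)$ is $O(m\delta_2)$. Since $\int J=0$ and $p_h\partial_yH=pf(y|x)+O(\delta_1)$, the increment $\Lambda(y)-\Lambda(y_*)$ has mean $O(m\delta_1|y-y_*|)$.

After symmetrization, and given the data, this increment is a martingale as $y$ moves away from $y_*$ in either direction. By Doob's inequality, the supremum of the centered increment over $|y-y_*|\le m^{-1/4}$ has second moment $O(m^{3/4})$.

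Lemma 4(i), with $k=0$ and all $T$ observations, applies to $G(\hat\eta)$. It gives
$$P(|\hat\eta-y_*|>m^{-1/4})\le Ce^{-c\sqrt m},\qquad E\big[(\hat\eta-y_*)^2;\,|\hat\eta-y_*|\le m^{-1/4}\big]=O(1/m).$$
Also $|\Lambda|\le Cn$, where the number $n$ of positive weights satisfies $En^4=O(m^4)$. Hence
$$E|\Lambda(\hat\eta)-\Lambda(y_*)|^2=O(m^{3/4}+m\delta_1^2)+o(1)=o(m).$$

In a layer, the $Z_t$ are spaced one apart, and adding or deleting an observation moves each by at most one. Only those $a_t$ with $|Z_t|\le2$ can then change. So replacing one observation changes the vector by a bounded amount, and changes nothing unless the old or new observation is in the window. The Efron–Stein inequality gives the bound $Cm$. ∎

**Lemma 7.** *Let random convex functions have subgradients $g_N(z)=A_Nz-\zeta_N+o_P(1)$ at each fixed $z$. Suppose that $\zeta_N=O_P(1)$, and that $A_N$ is nonrandom and symmetric with eigenvalues bounded away from zero and infinity. Then their minimizers equal $A_N^{-1}\zeta_N+o_P(1)$.*

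*Proof.* The increment of the function from $0$ to $z$ lies between the left and right Riemann sums of $t\mapsto g_N(tz)'z$. It therefore equals $\frac12z'A_Nz-\zeta_N'z+o_P(1)$. For a fixed positive definite matrix, this pointwise expansion implies the conclusion, by the Basic Corollary of Hjort and Pollard (1993). Apply that result along subsequences on which $A_N$ converges. ∎

**Proof of Theorem 2.** Let $r_N$ be $h$ times the expression inside $o_P(\cdot)$ in the theorem, so that $r_N\to0$. By Lemmas 5 and 6 and independence across individuals, for fixed $z$,
$$\frac1{Nmr_N}\sum_iS_i(r_Nz)=-\bar w\,\mathcal Cz+\zeta_N+o_P(1).$$
Here $\zeta_N$ is $h/r_N$ times the sum of the three leading terms in the theorem, so $\zeta_N=O_P(1)$. Lemma 7 gives the expansion.

The summands of $\mathbb G(J)$ are independent, centered and uniformly $O((Nm)^{-1/2})$. Their total variance is $\tau(1-\tau)\bar p\int JJ'+o(1)$. The matrix $\int JJ'$ is nonsingular because $\mathcal C$ is. Lindeberg's theorem gives the normal limit. ∎

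**Proof of Theorem 3.** Let $r_N=h^{\nu+1}+h/m+(Nm)^{-1/2}$ and $\phi=r_Nz$. For each layer, the remainder in Lemma 5 is $o(mr_N)$ and the standard deviation in Lemma 6 is $o(\sqrt m)$, uniformly in $i$. Uniformly over layers, they are $O(mr_N)$ and $O(\sqrt m)$. By dominated convergence and Minkowski's inequality, both lemmas can be integrated over $s$, with $\mathcal D=0$. The proof of Theorem 2 now applies to the integrated score. ∎

### A.3 Proof of Theorem 4

We keep the notation above. Write $F(y)$, $f(y)$ and $\nabla F(y)$ for the values at $z=x$, setting the last two to zero at $y=\pm\infty$. Put $m_2=T(T-1)h^{2d}\asymp m^2$.

**Step 1 (The cut-off).** Let $\mathcal E$ be the event that some observation $t\ge2$ has positive weight, so that $P(\mathcal E)=O(m)$. Off $\mathcal E$, $\eta_k$ is $+\infty$ with probability $\tau$ and $-\infty$ otherwise. Thus only $\mathcal E$ contributes to (A.3). Two or more such observations occur with probability $O(m^2)$.

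If there is exactly one, with weight $l$ and residual $e$, then $\eta_k$ equals $+\infty$, $-\infty$ and $e$ with respective probabilities
$$\tau-\frac{\theta(k,l)}k,\qquad 1-\tau-\frac{\theta(l,k)}k,\qquad \frac{\theta(k,l)+\theta(l,k)}k.\tag{A.10}$$

The densities of $H(\cdot,v)$ and $F$ differ uniformly by $O(\delta_1)$. By tightness, their total variation distance tends to zero with $\delta_1$, uniformly in $i$ and $v$. Let $\varpi$ be the supremum of this distance plus $m+\delta_1$.

**Step 2 (The mean score).** Define $\Gamma(k)=kE[\tau-F(\eta_k);\mathcal E]$. By (A.10) and $\int F\,dF=1/2$,
$$\Gamma(K(v))=\tfrac12(T-1)h^dp\,\theta_-(v)+O(m\varpi).$$
Insert $H(y,v)=F(y)+v'[\phi f(y)+h\nabla F(y)]+O(\delta_1^2)$ into (A.3), and use (A.10) again. This gives
$$\begin{aligned}ES(\phi)={}&m\int(v-v_0)\,p_h\,\Gamma(K(v))\,dv\\&-m_2p^2\int(v-v_0)v'\theta_+\,dv\ \Big[\phi\int f(y)^2dy+h\int f(y)\nabla F(y)\,dy\Big]+O(m^2\delta_1\varpi),\end{aligned}\tag{A.11}$$
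with constants that are uniform over layers. By (3), at $\phi=hz$ the bracket equals
$$h\int_0^1\mathsf f(u)\,[\beta_\tau+z-\beta(u)]\,du .$$

Since $|S|\le Cn\mathbf 1\{n\ge2\}$, we have $E|S|^2=O(m^2)$. Therefore $\sum_i(S_i-ES_i)=o_P(Nm_2h)$ for either estimator. Also, $\int f(y)^2dy$ is bounded away from zero and infinity by (A3) and (A4).

**Step 3 (The three claims).** For a layer, choose $v_0$ to be the $p_h$-weighted mean of $v$ on that layer. The first term of (A.11) vanishes, and
$$\int(v-v_0)v'\theta_+\,dv=2\min\{\tau,1-\tau\}\,c_0\,\mathcal C+O(h).$$
The integral of the leading matrix over layers is positive definite and does not depend on $i$. Lemma 7 with $\phi=hz$ proves (i).

For LLQR at an interior point, take $v_0=0$. By symmetry, $\int v\,\Gamma(K(v))\,dv=0$ exactly. So for $\phi=hz$ the first term of (A.11) is $\frac12m_2h\,p\,\Theta_-\nabla p+o(m^2h)$. Lemma 7 proves (ii).

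At a boundary point, let $g=\int v\,\theta_-(v)\,dv\ne0$. With $v_0=0$, (A.11) gives
$$ES(\phi)=m_2\big[\tfrac12p^2g+O(\varpi)\big].$$
Take $\phi_0=2c\,g/|g|$ for a small fixed $c>0$. With probability tending to one, $\mathcal S=\sum_iS_i(\phi_0)$ is nonzero and makes an angle of at most $\pi/3$ with $g$. The subgradient inequality, applied to the minimizer $\hat\phi=h(\hat\beta_\tau-\beta_\tau)$, gives
$$\mathcal S'\hat\phi\ge\mathcal S'\phi_0\ge c\,|\mathcal S|.$$
Hence $|\hat\phi|\ge c$, which proves (iii). ∎
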